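# A Smoothness Threshold for Tightening Local Consistency Relaxations with Auxiliary Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

The local consistency relaxation (LCR) of a Gaussian Markov random field (MRF) is known to be tight exactly when the model is convex decomposable (CD). We ask whether auxiliary variables can remove this restriction. A *lift* of a model is a pairwise MRF with finitely many extra scalar variables that returns the model when they are minimized out. One lift must serve for all values of the linear term.

The answer depends on the smoothness of the potentials, and the critical order is two. If a positive definite Gaussian model is not CD, every lift with $C^2$ or semialgebraic potentials has a loose LCR for almost every linear term. In contrast, every positive definite Gaussian model on $n$ variables has a lift with $5n$ extra variables that is tight for all linear terms, and whose potentials are locally $C^{1,\alpha}$ for every $\alpha<1$.

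Neither result extends to Lipschitz gradients: with $C^{1,1}$ potentials, some non-CD models on three variables have tight lifts and others do not.

## 1 INTRODUCTION

Local consistency relaxations approximate MAP inference by optimizing over node and edge distributions that need only agree where they overlap. Wald and Globerson [14] showed that for continuous variables the relaxation is tight on convex decomposable models, that is, on sums of convex singleton and pairwise functions. For Gaussian MRFs they also proved the converse: without convex decomposability, the relaxation has value $-\infty$.

This converse concerns a model written in its original variables. One may also introduce auxiliary variables, and with finite state spaces this can always make the relaxation tight: a variable that lists all joint assignments turns any model into a star. A vector-valued variable does the same for a Gaussian. Both devices hide the whole problem inside one node. We ask what is possible when the new variables are scalars, like the old ones. As with extended formulations [16], we require a single reformulation that works for every linear term, since this term carries the evidence.

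Our first result is that smooth reformulations never help. If a positive definite Gaussian model is not CD, any lift with $C^2$ potentials is loose for almost every linear term. The lift may have any finite size, and need not be convex or Gaussian. The same holds for semialgebraic potentials, which include absolute values, truncated quadratics and hard polynomial constraints. The $C^2$ result also has a version for non-Gaussian $C^2$ objectives.

Our second result is that slightly less smoothness removes the obstruction. Every positive definite Gaussian model has a tight lift with $5n$ auxiliary variables whose potentials have locally Hölder gradients, of every exponent below one.

Finally, Lipschitz gradients lie strictly between these cases. Consider the triangle model

$$F_r(x)=\tfrac12(x_1^2+x_2^2+x_3^2)+r(x_1x_2+x_2x_3+x_3x_1),\qquad 0\le r<1. \tag{1}$$

For this model our results are as follows.

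| Potentials | A tight lift exists | No tight lift exists |
|---|---|---|
| $C^2$, or semialgebraic | $r\le 1/2$ | $r>1/2$ |
| $C^{1,1}$ | $r<1/(4\sqrt3-5)\approx0.5186$ | $r\ge0.7$ |
| $C^{1,\alpha}$ for all $\alpha<1$ | all $r<1$ | never |

## 2 LIFTS OF CONTINUOUS MRFS

Consider a pairwise MRF

$$G(w)=\sum_i g_i(w_i)+\sum_{ij}g_{ij}(w_i,w_j)$$

on finitely many variables, each ranging over an open subset of $\mathbb R$. Write $w=(x,z)$, where $x$ consists of the first $n$ variables, called *visible*, and $z$ is *auxiliary*. Discrete auxiliary variables are included: use one interval per label, with potentials constant along it. The class $C^{1,\alpha}$ consists of functions whose gradient is $\alpha$-Hölder on compact sets.

A *pseudo-marginal* is a family of compactly supported probability measures $\mu_i,\mu_{ij}$ in which $\mu_{ij}$ has marginals $\mu_i$ and $\mu_j$. We use these in place of the densities of [14], so that point masses are allowed and continuous functions are integrable. For $h\in\mathbb R^n$, put $G_h(w)=G(w)-h\cdot x$. The LCR of $G_h$ is

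$$L(h)=\inf_\mu\ \sum_i\mathbb E_{\mu_i}g_i+\sum_{ij}\mathbb E_{\mu_{ij}}g_{ij}-\sum_{i\le n}h_i\,\mathbb E_{\mu_i}x_i .$$

For potentials that are discontinuous or take the value $+\infty$, the infimum is over those $\mu$ that make them integrable.

**Definition 1.** *$G$ is a **lift** of $F:\mathbb R^n\to\mathbb R$ if $\min_zG(x,z)=F(x)$ for every $x$, with the minimum attained. It is **tight at $h$** if $F(x)-h\cdot x$ has a minimum and $L(h)$ equals it. It is **tight** if it is tight at every $h$.*

A Gaussian MRF (GMRF) is a function $F(x)=\frac12x^\top\Gamma x$ with $\Gamma\succ0$. For a symmetric matrix $\Gamma$, let $\Gamma^c$ have the same diagonal and off-diagonal entries $-|\Gamma_{ij}|$.

**Definition 2.** *The matrix $\Gamma$ is **CD** if $\Gamma^c\succeq0$.*

This is equivalent to the quadratic form being a sum of convex forms in at most two variables [2]. The strict version, $\Gamma^c\succ0$, is walk-summability [6]. The model (1) is CD exactly when $r\le1/2$.

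We will use one standard fact. The edge measures of a pseudo-marginal on a star come from a joint distribution: draw the center, and then draw the leaves conditionally independently. Hence any pointwise inequality between sums of node and edge functions on a star also holds in expectation.

## 3 SMOOTH LIFTS DO NOT EXTEND TIGHTNESS

We begin with the lower bound.

**Theorem 3.1.** *Let $F\in C^2(\mathbb R^n)$, and let $G$ be a lift of $F$ with $C^2$ potentials. For almost every $h$ the following holds: if $G$ is tight at $h$, then $\nabla^2F(x)$ is CD at every minimizer $x$ of $F(x)-h\cdot x$.*

The proof is in the appendix. Tightness forces $\nabla^2G$ to be CD at an optimum, and Schur complements preserve this property. However, the optimal $z$ may be degenerate and discontinuous in $x$. The Schur complement is then only known to be an upper bound on $\nabla^2F$, which is not enough. The proof closes this gap in three steps.

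- Tightness implies that the force exerted on a node by each single edge is Lipschitz in $x$ and in the value of that node.
- Lipschitz dependence on $x$ therefore spreads from the visible nodes along edges with a nonzero mixed derivative.
- At almost every $x$, the nodes not reached in this way make no contribution to $\nabla^2F$.

**Corollary 3.2.** *Let $F$ be a non-CD GMRF. Suppose the potentials of a lift are all $C^2$, or are all semialgebraic with values in $\mathbb R\cup\{+\infty\}$. Then the lift is tight only on a null set of $h$.*

A CD GMRF is its own tight lift [14]. So in these two classes, a GMRF has a tight lift if and only if it is CD.

The corollary also limits reductions of higher order models. We have $F_r=\frac{1-r}2\|x\|^2+\frac r2(x_1+x_2+x_3)^2$, a sum of convex factors, so its higher order LCR is tight [14, Claim 7.1]. For $r>1/2$, no smooth reduction to scalar pairwise form keeps this property.

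## 4 TIGHT LIFTS FOR ALL GAUSSIAN MRFS

Below two derivatives, convex decomposability is no longer needed.

**Theorem 4.1.** *Every GMRF on $n$ variables has a tight lift with $5n$ auxiliary real variables whose potentials are $C^{1,\alpha}$ for every $\alpha<1$.*

The construction, given in the appendix, has four ingredients.

- We write $F(x)=\min_y\{\frac\kappa2\|x\|^2-x\cdot y+q(y)\}$, with $q$ quadratic. One node stores the digits of each $y_j$.
- Another $4n$ nodes take turns storing one digit of all the $y_j$ together. The contribution of each digit to $q$ is then a pairwise function on a star.
- A pseudo-marginal may give different joint distributions to different stars. Letting consecutive stars share a digit makes their contributions telescope anyway, up to an error that strong convexity absorbs.
- A digit of size $\varepsilon$ changes the potentials by $O(\varepsilon^2)$ at the first kind of node, and by $O(\varepsilon)$ at the second. The corresponding states can be spaced about $\varepsilon$ and $\sqrt\varepsilon$ apart on the line. Both give smoothness of almost order two.

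## 5 THE BORDERLINE CASE

Neither Corollary 3.2 nor Theorem 4.1 holds for $C^{1,1}$ potentials.

**Theorem 5.1.** *Let $F_r$ be the model (1).*

*(a) If $1/2<r<1/(4\sqrt3-5)$, then $F_r$ is not CD but has a tight $C^{1,1}$ lift.*

*(b) If $7/10\le r<1$, then every $C^{1,1}$ lift of $F_r$ is tight only on a null set of $h$.*

For (a), we start from a Gaussian lift and add penalties that vanish on optimal assignments. They check, at every scale, the linear relations that those assignments satisfy.

For (b), we linearize an arbitrary lift along its optimal assignments. Mixing these assignments and re-pairing them on individual edges bounds the total strength of the couplings. Stationarity requires a greater strength when $r\ge7/10$.

## 6 RELATED WORK

The closest result is the Gaussian characterization of Wald and Globerson [14], which allows no auxiliary variables. Ruozzi and Tatikonda [10] explain the Gaussian obstruction through graph covers. Ruozzi [9] uses covers to characterize tightness for continuous MRFs and to give conditions that rule it out. These works concern a given model, whereas we quantify over all its lifts.

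Two steps in the proof of Theorem 3.1 are known. The two-point perturbation is the 2-cover argument of [10, 9], and preservation of walk-summability under elimination is standard [6]. Together they cover Gaussian lifts and smooth lifts with nondegenerate optima. Our contribution to that theorem is to remove all nondegeneracy assumptions.

For discrete models, Mezuman et al. [7] study the relaxations obtained by reducing higher order terms with auxiliary variables. Živný et al. [17] show that auxiliary variables cannot reduce all submodular functions to pairwise submodular ones.

The contrast between Sections 3 and 4 resembles that between Kolmogorov's superposition theorem [5] and the obstructions to smooth superpositions [13]. Our question is different, since a GMRF is already pairwise and the difficulty is tightness. Several tools come from classical analysis. Flat interpolation on a Cantor set is in the spirit of Whitney [15], and the sawtooth correction in Appendix A.3 was suggested by Alberti's construction [1]. Appendix A.5 adapts the virtual displacement argument for trusses [8].

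## 7 DISCUSSION

For Gaussian models, convex decomposability remains the exact condition for tightness under every $C^2$ or semialgebraic scalar lift. It ceases to be necessary at $C^{1,1}$, and below that only positive definiteness is needed.

Our lifts store infinitely many digits in each variable. They mark the limits of the lower bound and are not proposed as algorithms. We have not determined the exact $C^{1,1}$ threshold for (1). Our negative results also give no estimate of the gap, and it would be useful to bound it in terms of the size and derivatives of a lift.

## A Proofs

### A.1 Linearizing Along Optimal Assignments

In this subsection $G$ has $C^{1,1}$ potentials, and $F$ is $C^2$ on the domain of $x$. We do not assume that $G$ is a lift.

Call $w=(x,z)$ *certified* if $G(w)=F(x)$ and the point mass at $w$ solves the LCR for $h=\nabla F(x)$. In that case call $x$ certified too. If a lift is tight at $h$, every minimizer of $F(x)-h\cdot x$ is certified.

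Suppose an open set $O$ contains a non-null set of certified points. Certified assignments form a relatively closed set, since each competing pseudo-marginal imposes a closed condition. So there is a compact box whose certified assignments project onto a compact set $S_0\subset O$ of positive measure. For $x\in S_0$, let $w(x)$ be the lexicographically least such assignment. This is a Borel function. Constants below refer to a slightly larger box.

Write $g_{ji}(t,s)=g_{ij}(s,t)$, and define the *force* $p_{ij}(x)=\partial_1g_{ij}(w_i(x),w_j(x))$. Since $w(x)$ minimizes $G_{\nabla F(x)}$,

$$g_i'(w_i(x))+\sum_{j}p_{ij}(x)=\begin{cases}\partial_iF(x)&i\le n,\\0&i>n.\end{cases}\tag{2}$$

**Lemma A.1.** *For $x,x'\in S_0$,*
$$|p_{ij}(x)-p_{ij}(x')|\le C\big(\|x-x'\|+|w_i(x)-w_i(x')|\big).$$

*Proof.* Let $\delta$ be the quantity in parentheses. Forces are bounded, so we may assume that $\delta$ is small and positive. Put $w=w(x)$, $w'=w(x')$ and $h=\nabla F(x)$. Then $G_h(w')=L(h)+O(\delta^2)$. By (2), $\partial_iG_h(w)=0$ and $\partial_iG_h(w')=O(\delta)$.

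Fix $\sigma=\pm1$. Replace coordinate $i$ of $w$ by $t=w_i+\sigma\delta$, and that of $w'$ by $t'=w_i-\sigma\delta$. The equal mixture of the two resulting assignments has value $L(h)+O(\delta^2)$.

On the edge $ij$ alone, now pair $t$ with $w_j'$ and $t'$ with $w_j$. This preserves consistency and changes the value by
$$\sigma\delta\,\big(p_{ij}(x')-p_{ij}(x)\big)+O(\delta^2).$$
The new value is at least $L(h)$ for both signs, which proves the bound. □

Choose a measurable $S\subset S_0$ of positive measure that maximizes the number of nodes $i$ for which $w_i$ is Lipschitz on $S$. Call these nodes *regular*. They include the visible nodes. No other $w_j$ is Lipschitz on a subset of $S$ of positive measure.

For regular $i$, Lemma A.1 makes each $p_{ij}$ Lipschitz on $S$. By Lipschitz extension and Rademacher's theorem, almost every $x\in S$ is a density point at which the gradients $a_i=\nabla w_i$ and $\nabla p_{ij}$ exist relative to $S$. For visible nodes, $a_i=e_i$.

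Call an edge *active* at $x$ if $\nabla g_{ij}$ is differentiable at $(w_i(x),w_j(x))$ and the mixed derivative $H_{ij}$ there is nonzero. Otherwise set $H_{ij}=0$.

**Lemma A.2.** *For almost every $x\in S$, every regular $i$ and every neighbor $j$:*

*(a) If $ij$ is active, then $j$ is regular and $\nabla p_{ij}=(\partial_1^2g_{ij})a_i+H_{ij}a_j$.*

*(b) If $ij$ is inactive, then $a_i$ and $\nabla p_{ij}$ are linearly dependent.*

*(c) If $ij$ is inactive and $g_{ij}$ is $C^2$, then $\nabla p_{ij}=(\partial_1^2g_{ij})a_i$.*

*Proof.* The planar map $\Psi(s,t)=(s,\partial_1g_{ij}(s,t))$ is Lipschitz on our box and sends $(w_i,w_j)$ to $(w_i,p_{ij})$. Let $\Omega$ be the set where $\nabla g_{ij}$ is differentiable with nonzero mixed derivative. This derivative is the Jacobian determinant of $\Psi$.

(a) The set $\Omega$ is covered by countably many Borel sets on which $\Psi$ has a Lipschitz inverse [4, 3.2.2]. If the edge is active on a set of positive measure, then $(w_i,w_j)$ lies in one such piece on a set of positive measure. There $w_j$ is Lipschitz, so $j$ is regular. The formula is the chain rule.

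(b) By the area formula, $\Psi$ maps the complement of $\Omega$ to a null set. By the coarea formula, the Lipschitz map $x\mapsto(w_i,p_{ij})$ has rank below two almost everywhere on the preimage of a null set. (For $n=1$ the rank bound is automatic.)

(c) Fix a coordinate $l$. Let $T\subset S$ be the measurable set where the edge is inactive and the $l$-th coordinates of the two sides exist and differ. For $x\in T$,
$$|w_j(x+\tau e_l)-w_j(x)|/|\tau|\to\infty\quad\text{as }\tau\to0\text{ with }x+\tau e_l\in T.$$
Indeed, if the quotient stayed bounded along a sequence, expanding $\partial_1g_{ij}$ to first order with $H_{ij}=0$ would show that those coordinates agree.

On a line, this behavior is possible only on a null set. We recall the classical argument [11]. The intersection of $T$ with a line parallel to $e_l$ is a countable union of pieces on which $w_j$ does not decrease distances. On each piece, the inverse of $w_j$ is Lipschitz and has derivative zero at every non-isolated point of its domain. Its image, the piece, is therefore null. By Fubini's theorem, $T$ is null. □

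From now on, fix a density point $x\in S$ at which these gradients exist and Lemma A.2 holds. Write $\Gamma=\nabla^2F(x)$. Put $b_i=\Gamma e_i$ for visible $i$ and $b_i=0$ otherwise.

### A.2 Proof of Thm. 3.1 and Cor. 3.2

**Claim A.3.** *If the potentials are $C^2$, then $\nabla^2F$ is CD at almost every certified point.*

*Proof.* Otherwise, apply Appendix A.1 with $O$ the open set where $\nabla^2F$ is not CD. Let $H$ be $\nabla^2G(w(x))$ restricted to the regular nodes. Differentiating (2) and using Lemma A.2(a,c) gives
$$\sum_{j\text{ regular}}H_{ij}a_j=b_i\qquad\text{for all regular }i.\tag{3}$$

Take $\sigma\ge0$ supported on the regular nodes. Let $\mu_i$ be uniform on $w_i(x)\pm\tau\sigma_i$. Couple the two signs on an edge oppositely if $H_{ij}>0$, and equally otherwise. The value exceeds the optimum by $\frac{\tau^2}2\sigma^\top H^c\sigma+o(\tau^2)$. So $\sigma^\top H^c\sigma\ge0$ for all $\sigma\ge0$. This implies $H^c\succeq0$ and $H\succeq0$.

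For $v\in\mathbb R^n$, the vector $(a_i\cdot v)_i$ has visible part $v$, and by (3) the matrix $H$ maps it to $(\Gamma v,0)$. Hence $v^\top\Gamma v$ is the minimum of the quadratic form of $H$ over the auxiliary coordinates.

It remains to check that minimizing over one coordinate $l$ preserves CD. If $H_{ll}=0$, the row vanishes and can be deleted. Otherwise the new entries are $H'_{ij}=H_{ij}-H_{il}H_{lj}/H_{ll}$. By the triangle inequality, $(H')^c$ is entrywise at least the corresponding Schur complement of $H^c$. Its form is thus nonnegative on nonnegative vectors, so $(H')^c\succeq0$.

Therefore $\Gamma$ is CD, contradicting $x\in O$. □

Theorem 3.1 follows, because the $C^1$ map $\nabla F$ sends null sets to null sets. This also gives the $C^2$ case of Corollary 3.2.

For the semialgebraic case, we use semialgebraic choice and $C^2$ cell decomposition [3]. Choose a semialgebraic $w(x)$ with visible part $x$ and $G(w(x))=F(x)$. Every point outside a null set has a neighborhood on which:

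- the functions $w_i(x)$, $g_i(w_i(x))$ and $g_{ij}(w_i(x),w_j(x))$ are $C^2$;
- every map $w_i$ and every pair $(w_i,w_j)$ has constant rank.

If the lift is tight on a non-null set, we can choose such a point $x_0$ so that each of its neighborhoods contains a non-null set of $x$ with the lift tight at $\Gamma x$.

Group the nonconstant $w_i$ into classes with parallel gradients. A class contains at most one visible variable. Choose a representative of each class, using the visible variable when there is one. Near $x_0$, each variable is a $C^2$ function of its representative. Substitute these functions, and the constant variables, into $G$.

This gives a pairwise model in the representatives, on small intervals. Its potentials are $C^2$, because their compositions with the $C^2$ submersions given by one or two representatives are $C^2$. Its pseudo-marginals push forward to pseudo-marginals of $G$ with the same value. It therefore has a non-null set of certified points, contradicting Claim A.3. □

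### A.3 Proof of Thm. 4.1

Here $|\cdot|$ is the maximum norm and $\|\cdot\|$ the Euclidean norm. Fix $\kappa>\lambda_{\max}(\Gamma)$, and put $A=(\kappa I-\Gamma)^{-1}$ and $q(y)=\frac12y^\top Ay$. Then
$$F(x)=\tfrac\kappa2\|x\|^2-x\cdot y+q(y)\qquad\text{when }Ay=x.\tag{4}$$

Since $\Gamma\succ0$, we can choose $\theta$ with $1/\kappa<\theta<\lambda_{\min}(A)$. The form $q_0(y)=q(y)-\frac\theta2\|y\|^2$ is positive definite. So there is $c\in(0,1/8]$ such that
$$q_0(t)\le q_0(t-m)\qquad\text{for all }|t|\le2c,\ m\in\mathbb Z^n.\tag{5}$$

We will choose an integer $Q\ge2/c$, and then a constant $\Lambda$. In A.3.2, $C$ denotes constants that depend only on $\Gamma,\kappa,\theta,c$.

#### A.3.1 The model on digit sequences

For $k\in\mathbb Z$, set
$$\varepsilon_k=Q^{-k|k|},\qquad D_k=\varepsilon_{k+1}\mathbb Z\cap[-\varepsilon_k,\varepsilon_k],\qquad\lambda_k=\Lambda\varepsilon_k^2 .$$
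The ratio $\varepsilon_k/\varepsilon_{k+1}=Q^{|2k+1|}$ is a multiple of $Q$. Every real number is a sum of digits $d^k\in D_k$ that vanish for all sufficiently negative $k$: take differences of its successive roundings to the grids $\varepsilon_k\mathbb Z$.

Fix smooth 1-periodic functions $s$ and $\pi$ such that:

- $|s|\le1/2$, and $s(t)=t$ for $|t|\le7/16$;
- $0\le\pi\le1$, with $\pi(t)=0$ for $|t|\le1/4$ and $\pi(t)=1$ for $5/16\le|t|\le1/2$.

For $\sigma\in\{0,1\}$, put
$$s_k(t,\sigma)=Q\varepsilon_k\,s\Big(\frac t{Q\varepsilon_k}+\frac\sigma2\Big),\qquad\pi_k(t,\sigma)=\pi\Big(\frac t{Q\varepsilon_k}+\frac\sigma2\Big).$$
For every $t$ and $k$, some $\sigma$ makes $\pi_k(t,\sigma)=0$. For sufficiently negative $k$, the choice $\sigma=0$ does so.

The auxiliary states are sequences whose entries are zero at all sufficiently negative levels. There are two kinds of nodes.

- For $j\le n$, node $Y_j$ stores $(d_j^k,\sigma_j^k)\in D_k\times\{0,1\}$ at every level $k$.
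- There are $4n$ nodes $Z_k$, with the index read modulo $4n$. At level $k$, node $Z_k$ stores $(\tilde d^{k-1},\hat d^k,\hat\sigma^k)\in D_{k-1}^n\times D_k^n\times\{0,1\}^n$. The other $Z$ nodes store nothing at that level.

Define $y_j=\sum_kd_j^k$ and $y_j^k=\sum_{l<k}d_j^l$, which are functions of $Y_j$. Then
$$|y-y^k|\le2\varepsilon_k,\qquad y^k\equiv d^{k-1}\pmod{Q\varepsilon_k\mathbb Z^n}.\tag{6}$$
Let $I_j^k$ be the indicator that $(\tilde d_j^{k-1},\hat d_j^k,\hat\sigma_j^k)\ne(d_j^{k-1},d_j^k,\sigma_j^k)$.

Give $x_j$ the potential $\frac\kappa2x_j^2$. For every $k\in\mathbb Z$ and $j\le n$, include the following *level $k$ terms*.

| Node or edge | Term |
|---|---|
| $Z_k$ | $q(\hat d^k)$ |
| $Z_k,\ Y_j$ | $(A\hat d^k)_j\,y_j^k+\lambda_kI_j^k$ |
| $Z_{k-1},\ Z_k$ | $\lambda_k\mathbf 1[\tilde d^{k-1}\ne\hat d^{k-1}]$ |
| $Z_k,\ x_j$ | $-\hat d_j^k\big(x_j-s_k(x_j,\hat\sigma_j^k)\big)+\lambda_k\pi_k(x_j,\hat\sigma_j^k)$ |
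| $Y_j,\ x_j$ | $-d_j^k\,s_k(x_j,\sigma_j^k)+\lambda_k\pi_k(x_j,\sigma_j^k)$ |

Call a set of states *bounded* if they all vanish below a common level. For bounded states and bounded $x$, the terms vanish for very negative $k$ and are $O(\varepsilon_k)$ as $k\to\infty$. So the sums converge uniformly.

Given $x$, expand $y=A^{-1}x$ in digits, choose each $\sigma_j^k$ to make $\pi_k$ vanish, and let all copies agree. The penalties vanish, the $s_k$ terms cancel, and
$$\sum_k\big[q(d^k)+d^k\cdot Ay^k\big]=\sum_k\big[q(y^{k+1})-q(y^k)\big]=q(y).$$
By (4), this assignment has value $F(x)$.

#### A.3.2 Tightness

Fix $h$ and a pseudo-marginal with bounded support. Put $x^*=\Gamma^{-1}h$ and $y^*=A^{-1}x^*=\kappa x^*-h$. Write
$$u=x-x^*,\qquad v=y-y^*,\qquad v^k=y^k-y^*.$$
Errors will be measured by $E_k(t)=\varepsilon_k|t|\,\mathbf 1[|t|\ge cQ\varepsilon_k]$. Summing a geometric series gives
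$$\sum_kE_k(t)\le\frac{2t^2}{cQ}.\tag{7}$$

*Edges at visible nodes.* For both values of $\sigma$,
$$\varepsilon_k\big|s_k(x_j,\sigma)-s_k(x_j^*,\sigma)-u_j\big|\le9E_k(u_j)+2Q\varepsilon_k^2\,\pi_k(x_j,\sigma).$$
If $|u_j|\ge Q\varepsilon_k/8$, the first term on the right suffices. If $|u_j|<Q\varepsilon_k/8$ and $\pi_k=1$, the second suffices. In the remaining case both points lie in one linear piece of $s_k$, and the left side is zero.

For $\Lambda\ge2Q$, the last two rows of the table are therefore at least
$$-\hat d_j^kx_j^*+\hat d_j^ks_k(x_j^*,\hat\sigma_j^k)-9E_k(u_j)\quad\text{and}\quad-d_j^ku_j-d_j^ks_k(x_j^*,\sigma_j^k)-9E_k(u_j),\tag{8}$$
respectively. The two $s_k$ terms in (8) depend only on $Z_k$ and on $Y_j$. We may thus take their expectations on the edge $(Z_k,Y_j)$, where their sum is at least $-Q\varepsilon_k^2I_j^k$.

*The star with center $Z_k$ and leaves $Y_j$.* Collect the terms $-\hat d_j^kx_j^*$ from (8), together with the first two rows of the table without penalties. Since $Ay^*=x^*$, their sum is
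$$T_k=q(\hat d^k)+\hat d^k\cdot Av^k.$$
Define
$$\omega_k(t)=\min_{m\in\mathbb Z^n}q_0(t-y^*-Q\varepsilon_km),$$
so that $0\le\omega_k\le CQ^2\varepsilon_k^2$. Let
$$W_k=\omega_{k+1}(\hat d^k)-\omega_k(\tilde d^{k-1})+\tfrac\theta2\big(\|v^{k+1}\|^2-\|v^k\|^2\big)-T_k .$$
We claim that
$$W_k\le C\sum_jE_k(v_j)+CQ\varepsilon_k^2\sum_jI_j^k.\tag{9}$$

By (6), $\omega_k\ge0$ and $Q\varepsilon_{k+1}\le\varepsilon_k$, we always have $W_k\le C\varepsilon_k(|v|+\varepsilon_k)$. This proves (9) if $|v|\ge cQ\varepsilon_k$. It also proves (9) if $|v|<cQ\varepsilon_k$ and some $I_j^k=1$.

In the remaining case all copies agree and $|v^k|\le2cQ\varepsilon_k$. Then (5) and (6) give
$$\omega_k(\tilde d^{k-1})=q_0(v^k),\qquad\omega_{k+1}(\hat d^k)\le q_0(v^{k+1}).$$
Also $T_k=q(v^{k+1})-q(v^k)$. Hence $W_k\le0$, and (9) is proved. It is an inequality on a star, so it holds in expectation.

*Summing the levels.* Take $\Lambda$ to be a large constant times $Q^2$. The penalties $\lambda_kI_j^k$ then cover all the multiples of $I_j^k$ above. The third row of the table is at least $\omega_k(\tilde d^{k-1})-\omega_k(\hat d^{k-1})$. So the expected level $k$ terms total at least
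$$\mathbb E\,\omega_{k+1}(\hat d^k)-\mathbb E\,\omega_k(\hat d^{k-1})+\sum_j\mathbb E\Big[\tfrac\theta2\big((v_j^{k+1})^2-(v_j^k)^2\big)-d_j^ku_j-18E_k(u_j)-CE_k(v_j)\Big].$$
The last expectation is taken on the edge $(Y_j,x_j)$.

For very negative $k$, we have $\omega_k(\hat d^{k-1})=q_0(y^*)$ and $v^k=-y^*$. As $k\to\infty$, we have $\omega_k\to0$ and $v^k\to v$ uniformly. Sum over $k$, apply (7), and add
$$\tfrac\kappa2\|x\|^2-h\cdot x=\tfrac\kappa2\|x^*\|^2-h\cdot x^*+y^*\cdot u+\tfrac\kappa2\|u\|^2 .$$
Since $\frac\kappa2\|x^*\|^2-q(y^*)=F(x^*)$, the value of the pseudo-marginal is at least
$$F(x^*)-h\cdot x^*+\sum_j\mathbb E\Big[\tfrac\kappa2u_j^2-u_jv_j+\tfrac\theta2v_j^2-\tfrac CQ(u_j^2+v_j^2)\Big].$$
Because $\kappa\theta>1$, the bracket is nonnegative once $Q$ is large. The choices of $Q$ and $\Lambda$ do not depend on $h$.

#### A.3.3 Real variables and smoothness

Consider an auxiliary node with $N_k$ possible entries at level $k$, where $N_k=1$ if it stores nothing. Number the entries $\iota_k\in\{0,\dots,N_k-1\}$, giving the zero entry the number 0. Define $\ell_0=1$ and $\ell_{k-1}=2N_k\ell_k$ for all $k$. Encode a state by the real number $\sum_k\iota_k\ell_k$.

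Since $\sum_{l>k}(N_l-1)\ell_l\le\ell_k/2$, states that first differ at level $k$ are at least $\ell_k/2$ apart. The codes form a closed unbounded set $K\subset[0,\infty)$ containing 0. Bounded sets of codes are exactly bounded sets of states.

As $k\to\infty$, we have $\log_QN_k=2k+O(1)$ at a $Y$ node. At a $Z$ node, we have $\log_QN_k=4nk+O(1)$ on one level in every $4n$. Therefore
$$\ell_k=Q^{-k^2+O(k)}\ \text{ at }Y\text{ nodes},\qquad\ell_k=Q^{-k^2/2+O(k)}\ \text{ at }Z\text{ nodes}.$$

Work on a bounded set, and change one state at levels $k$ and above. Terms of lower level do not change.

- At a $Z$ node, each potential changes by $O(\varepsilon_k)$.
- At a $Y$ node, each $y_j^l$ changes by at most $4\varepsilon_k$ and is multiplied by $O(\varepsilon_l)$. The other level $l$ terms at this node are $O(\varepsilon_l^2)$. So each potential changes by $O(\varepsilon_k^2)$.

For every $\alpha<1$, the change is $O(\ell_k^{1+\alpha})$ in both cases. Thus each potential, as a function $\phi$ of one auxiliary argument, satisfies
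$$|\phi(t)-\phi(t')|\le C_\alpha|t-t'|^{1+\alpha}\qquad(t,t'\in K),\tag{10}$$
uniformly on bounded sets.

Extend $\phi$ by $\phi(0)$ on $(-\infty,0)$. On a gap $(a,b)$ of $K$, set
$$\phi(t)=(1-\chi)\phi(a)+\chi\phi(b),\qquad\chi=3\tau^2-2\tau^3,\qquad\tau=\frac{t-a}{b-a}.$$
By (10), the derivative is uniformly $\alpha$-Hölder within gaps, is $O(\operatorname{dist}(t,K)^\alpha)$ there, and exists and is zero on $K$. So the extension is $C^{1,\alpha}$. Apply it in each auxiliary argument. It takes convex combinations, so it preserves the bounds in the other argument.

In a visible argument, a level $k$ term has first derivative $O(\varepsilon_k)$ and second derivative $O(1)$. The $\alpha$-Hölder seminorm of its derivative is therefore $O(\varepsilon_k^{1-\alpha})$, which is summable.

Each potential $g(s,t)$ is now $C^{1,\alpha}$ in each argument separately, locally uniformly. This implies joint regularity. Put $\delta=|t-t'|$. Up to $O(\delta^\alpha)$, the difference $\partial_1g(s,t')-\partial_1g(s,t)$ equals
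$$\frac1\delta\int_t^{t'}\big(\partial_2g(s+\delta,\tau)-\partial_2g(s,\tau)\big)\,d\tau=O(\delta^\alpha).$$
The same argument applies to $\partial_2g$.

Finally, the extension is the expected potential after each auxiliary value is independently rounded to $K$, with probabilities $1-\chi$ and $\chi$. This rounding preserves consistency, bounded support and value. So the bound of A.3.2 holds for the extended model.

Applying that bound to point masses with $h=\Gamma x$ gives $G(x,z)\ge F(x)$. By A.3.1, equality is attained for every $x$. Hence $G$ is a tight lift. □

### A.4 Proof of Thm. 5.1(a)

Let $\xi=(x_1,x_2,x_3,y_{12},y_{23},y_{31})$. Define $B\xi=(y_{ij}-x_i+x_j)_{ij}$ and $V=\ker B$. Start from the Gaussian lift
$$G_0=F_r(x)+\tfrac r2\|B\xi\|^2=(\tfrac12+r)\|x\|^2+r\sum_{ij}\big(\tfrac12y_{ij}^2-y_{ij}x_i+y_{ij}x_j\big).$$

Fix $h$. Let $\xi^*\in V$ minimize $G_0-h\cdot x$, and put $u=\xi-\xi^*$. Expand the potentials around $\xi^*$. Under a pseudo-marginal, the linear terms cancel. On each of the six edges, use $|ab|\le\frac12(\sqrt3a^2+b^2/\sqrt3)$, with $a$ the visible coordinate.

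The value minus the optimum is then at least $\sum_{i=1}^6c_i\,\mathbb Eu_i^2$. The coefficients for the two kinds of coordinates are
$$c_x=\tfrac12+r-\sqrt3\,r,\qquad c_y=r\big(\tfrac12-\tfrac1{\sqrt3}\big)<0.$$
On $V$ we have $\|y\|^2\le3\|x\|^2$. Our assumption on $r$ says exactly that $c_x+3c_y>0$. So for some $\gamma>0$, the form with coefficients $c_i'=c_i-\gamma$ is positive definite on $V$. Consequently, with $|\cdot|$ the maximum norm,
$$\sum_ic_i'u_i^2\ge-C|Bu|^2\qquad(u\in\mathbb R^6).\tag{11}$$

*The penalties.* Put $\rho_k=2^{-k}$ for $k\in\mathbb Z$, and let $J\ge2$ be an integer. Below, $C$ is independent of $J$ and $h$.

The *level $k$ letter* of a point of $V$ is its rounding to $\rho_{k+J}\mathbb Z^6$, taken modulo $6\rho_k\mathbb Z^6$. Number the $N=(6\cdot2^J)^6$ letters by $\iota_k\in\{0,\dots,N-1\}$, giving the zero class the number 0. Choose $M$ with $2^M\ge2N$. For each residue $s$ modulo $M$, define
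$$\operatorname{code}_s(\xi)=\sum_{k\equiv s}\iota_k\rho_k\qquad(\xi\in V).$$
Letters vanish for very negative $k$, so the sum converges. Two codes with different letters at a level $k\equiv s$ are at least $\rho_k/2$ apart.

Add $M$ real variables $z_s$. Let $D_{is}$ be the distance from $(\xi_i,z_s)$ to the planar set $\{(\xi_i',\operatorname{code}_s(\xi')):\xi'\in V\}$.

We use the regularized distance theorem [12, Ch. VI, Thm. 2]. Off any closed set there is a smooth function comparable to the distance $D$ to that set, with derivatives of order $m$ bounded by $C_mD^{1-m}$. Its square, extended by zero, has gradient $O(D)$ and bounded Hessian off the set, and so is $C^{1,1}$. We thus obtain $C^{1,1}$ potentials $P_{is}(\xi_i,z_s)\ge D_{is}^2$ that vanish where $D_{is}=0$.

For any $\Lambda>0$, the model $G=G_0+\Lambda\sum_{i,s}P_{is}$ is a lift of $F_r$.

*Tightness.* Fix $k\equiv s$, and suppose that
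$$|u|\le\rho_k\quad\text{and}\quad D_{is}<\rho_{k+J}\text{ for all }i.\tag{12}$$
For each $i$, some $\xi^{(i)}\in V$ has its $i$-th coordinate and its code at distance less than $\rho_{k+J}$ from $\xi_i$ and $z_s$, respectively. These six codes are less than $\rho_k/2$ apart, so they share their level $k$ letter.

Hence $\xi$ is within $2\rho_{k+J}$ of $\xi^{(1)}+6\rho_k\mathbb Z^6$. It follows that $Bu=B\xi$ is within $6\rho_{k+J}$ of a point of $6\rho_k\mathbb Z^3$. Since $|Bu|\le3\rho_k$, this point is zero. So (12) implies $|Bu|\le6\rho_{k+J}$.

Let $\phi_k(t)=t^2\,\mathbf 1[\rho_{k+J}<|t|\le\rho_k]$, so that $\sum_k\phi_k(t)=Jt^2$. For all $\xi$ and $z_s$,
$$\sum_ic_i'\phi_k(u_i)\ge-C\sum_i\Big(\rho_k^2\mathbf 1[|u_i|>\rho_k]+\rho_{k+J}^2\mathbf 1[|u_i|>\rho_{k+J}]+\rho_k^2\mathbf 1[D_{is}\ge\rho_{k+J}]\Big).$$
If (12) fails, this follows from $0\le\phi_k\le\rho_k^2$. If $|u|\le\rho_{k+J}$, the left side is zero. Otherwise the left side is within $C\rho_{k+J}^2$ of $\sum_ic_i'u_i^2$, and (11) applies.

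This is an inequality on the star centered at $z_s$, so we may take expectations. Sum over all $k$, using $\sum_k\rho_k^2\mathbf 1[|t|\ge\rho_k]\le\frac43t^2$, and divide by $J$:
$$\sum_ic_i\,\mathbb Eu_i^2\ge\Big(\gamma-\frac CJ\Big)\sum_i\mathbb Eu_i^2-\frac{C4^J}J\sum_{i,s}\mathbb ED_{is}^2 .$$
Choose $J\ge C/\gamma$ and $\Lambda\ge C4^J/J$. Then no pseudo-marginal of $G_h$ has value below the optimum, for any $h$. □

### A.5 Proof of Thm. 5.1(b)

Suppose a $C^{1,1}$ lift is tight on a non-null set, and apply Appendix A.1. All sums below are over regular nodes and active edges between them.

Differentiate (2). The increments of $g_i'(w_i)$ are bounded by a constant times those of $w_i$, so its gradient is a multiple of $a_i$. Lemma A.2(a,b) then gives
$$\sum_{j\ne i}H_{ij}a_j-b_i\in\mathbb Ra_i\qquad\text{whenever }a_i\ne0.\tag{13}$$

*An upper bound on the couplings.* Let $\Sigma\succ0$. In this subsection, write $\langle a,b\rangle=a^\top\Sigma b$, and let $\|\cdot\|$ be the associated norm. We claim that
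$$\mathcal C:=\sum_{ij}\big(H_{ij}\langle a_i,a_j\rangle+|H_{ij}|\,\|a_i\|\|a_j\|\big)\le\tfrac12\operatorname{tr}(\Gamma\Sigma).\tag{14}$$

Take $v_1,\dots,v_m\in\mathbb R^3$. Since $x$ is a density point, there are points $x^{(l)}=x+\tau v_l+o(\tau)$ in $S$. Mix the assignments $w(x^{(l)})$ uniformly. Then re-pair the endpoints of each active edge by a permutation $\pi_{ij}$. The result is a pseudo-marginal, so its value for $h=\Gamma x$ is at least the optimum.

Active potentials have second order Taylor expansions at $w(x)$. Dividing the excess value by $\tau^2$ and letting $\tau\to0$ gives
$$\frac1m\sum_l\Big[\tfrac12v_l^\top\Gamma v_l+\sum_{ij}H_{ij}(a_i\cdot v_l)\big(a_j\cdot v_{\pi_{ij}(l)}-a_j\cdot v_l\big)\Big]\ge0 .$$

Draw the $v_l$ independently from $\mathcal N(0,\Sigma)$. On each edge, pair the two lists in opposite order if $H_{ij}>0$, and in the same order otherwise. Empirical quantile functions converge almost surely in $L^2$. So the re-paired term tends to $-|H_{ij}|\|a_i\|\|a_j\|$ as $m\to\infty$, which proves (14).

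*A lower bound on the couplings.* Take $\Sigma_{ii}=1$ and $\Sigma_{ij}=-7/17$. In this inner product we can write
$$e_i=(4f_i+\nu)/\sqrt{17},$$
where $f_1,f_2,f_3$ are coplanar unit vectors at mutual angles of $120^\circ$, and $\nu$ is a unit normal to their plane. The unit vectors $m_l=(f_l-\nu)/\sqrt2$ satisfy $\langle e_i,m_i\rangle=3/\sqrt{34}$, and $\langle e_i,m_l\rangle=-3/\sqrt{34}$ for $l\ne i$.

For each node with $a_i\ne0$, choose $\zeta_i\in\{\pm m_1,\pm m_2,\pm m_3\}$ to maximize $\langle a_i,\zeta_i\rangle$. At visible nodes, take $\zeta_i=m_i$. Put
$$\beta_i=\langle a_i,\zeta_i\rangle/\|a_i\|\in[0,1],\qquad\eta_i=\beta_ia_i-\|a_i\|\zeta_i .$$
If $a_i=0$, put $\beta_i=0$ and $\eta_i=0$. In all cases $\langle a_i,\eta_i\rangle=0$.

When $a_i$ and $a_j$ are nonzero, maximality gives $|\langle a_j,\zeta_i\rangle|\le\beta_j\|a_j\|$. Hence on every edge
$$H_{ij}\big(\langle a_j,\eta_i\rangle+\langle a_i,\eta_j\rangle\big)\le(\beta_i+\beta_j)\big(H_{ij}\langle a_i,a_j\rangle+|H_{ij}|\|a_i\|\|a_j\|\big),$$
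with both sides zero if either vector vanishes. The last factor is nonnegative. Pairing (13) with $\eta_i$, summing, and using (14) gives
$$\sum_{i=1}^3\langle b_i,\eta_i\rangle\le2\,\mathcal C\le\operatorname{tr}(\Gamma\Sigma)=3-\frac{42r}{17}.$$

At visible nodes, $b_i=(1-r)e_i+3r\nu/\sqrt{17}$ and $\langle\nu,\eta_i\rangle=20/(17\sqrt2)$. So the left side equals $180r/(17\sqrt{34})$, and
$$r\big(42+180/\sqrt{34}\big)\le51 .$$
Since $\sqrt{34}<35/6$, the factor in parentheses exceeds $510/7$. Therefore $r<7/10$, a contradiction. □
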